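# Universal Versions of Densities for Identifying Minimal Sufficient Statistics

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $f_P$ be a density of a probability measure $P$. The likelihood-ratio criterion declares a statistic minimal sufficient when its level sets are the classes of sample points with proportional likelihoods. Cavalcante and Patriota (2026) showed that badly chosen versions of the densities make it false, although each dominated model on a standard Borel space has good versions of its own. We ask whether one version can be attached to each $P$, once and for all, so that the likelihood classes are minimal sufficient in every model.

For Lebesgue measure on $\mathbb R^d$, we prove that the answer is independent of the ZFC axioms of set theory. Under the continuum hypothesis such a choice exists, and it can retain every continuous density. On the other hand, a choice that works just for the submodels of one explicit compact model produces a set that violates Fubini's theorem and consistently does not exist. In ZFC alone, we show that every jointly measurable choice fails. We also show that the criterion can fail on the real line when each density is positive, bounded, and everywhere equal to the derivative of its distribution function.

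## 1 Introduction

A minimal sufficient statistic is the greatest reduction of the data that loses no information about the unknown distribution. Since Lehmann and Scheffé (1950), the usual way to find one has been to group together the sample points whose likelihood functions are proportional.

Throughout, $(\mathcal X,\Sigma)$ is a standard Borel space and $\mu$ is a non-zero $\sigma$-finite measure on it. Let $\mathcal P$ be the set of probability measures $P\ll\mu$, with the total variation metric. A *model* is a non-empty set $\mathcal M\subseteq\mathcal P$. Densities are taken with respect to $\mu$, are $\Sigma$-measurable, and have values in $[0,\infty)$. Once densities $f_P$ have been chosen, we write
$$x\sim_{\mathcal M}y\quad\Longleftrightarrow\quad(\exists c\in(0,\infty))\,(\forall P\in\mathcal M)\ \ f_P(y)=c\,f_P(x).$$
The textbook procedure is then the following.

**Criterion 1.1.** *If a statistic $T$ satisfies $T(x)=T(y)\Leftrightarrow x\sim_{\mathcal M}y$ for all $x,y\in\mathcal X$, then it is minimal sufficient for $\mathcal M$.*

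Cavalcante and Patriota (2026, Counterexample 2.1) refute this statement by changing each density of a Gaussian model at one point. A similar example goes back to Barndorff-Nielsen, Hoffmann-Jørgensen and Pedersen (1976). Cavalcante and Patriota then give two general repairs. Their Method 3.1 compares likelihoods on a countable subfamily only. Their Method 3.2, which extends Sato (1996), requires each density to be a pointwise limit, in a specified sense, of densities from a countable subfamily.

Both repairs depend on the model. In particular, passing to a submodel, such as a null hypothesis, may remove the countable subfamily. Yet the counterexample suggests a simpler remedy: use the right version of each density from the start. We ask whether there are right versions.

**Definition 1.1.** A *version rule* assigns a density $f_P$ to every $P\in\mathcal P$. The *likelihood statistic* of a model $\mathcal M$ is the quotient map $L_{\mathcal M}:\mathcal X\to\mathcal X/{\sim_{\mathcal M}}$, where a set of classes is measurable when its union lies in $\Sigma$. The rule is *valid* for $\mathcal M$ if $L_{\mathcal M}$ is minimal sufficient for $\mathcal M$. It is *universal* if it is valid for every model.

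The statistic $L_{\mathcal M}$ always satisfies the hypothesis of Criterion 1.1, so a rule cannot be valid vacuously. Validity also makes the criterion correct for every statistic with a separable codomain (Proposition 3.1).

Our main result, Corollary 3.1, is that ZFC neither proves nor refutes the existence of a universal rule on $\mathbb R^d$. The rules used in practice, such as differentiation or limits of kernel smoothers, fail in ZFC.

To our knowledge, this question has not been considered before. The works above treat one model at a time. So do Gonçalves and Franklin (2019), who discuss continuous versions, and Forré (2021, Theorem 4.21), whose quasi-minimality theorem allows the density to depend on the competing statistic. Global choices of representatives are the subject of lifting theory, where the requirements are algebraic or concern products and joint measurability; see Burke, Macheras and Strauss (2025). Ben-David et al. (2019) found an independence phenomenon for a different statistical question, learnability.

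Section 2 contains two counterexamples that exclude the natural candidates for a universal rule. Section 3 states the existence and non-existence theorems, and Section 4 proves them. Appendix A recalls the definitions we use. We write $\mathbb N=\{0,1,2,\ldots\}$, and CH stands for the continuum hypothesis.

## 2 Counterexamples

The first counterexample shows that Criterion 1.1 can fail when no density has been tampered with. The second shows that no measurable procedure for selecting versions avoids the failure.

**Counterexample 2.1.** *There is a two-parameter family of positive bounded Lebesgue densities $f_\theta$ on $\mathbb R$ with the following properties. Every point is a Lebesgue point of every $f_\theta$, so the distribution functions satisfy $F_\theta'(x)=f_\theta(x)$ for all $\theta$ and $x$. Some Borel statistic $T:\mathbb R\to\mathbb R^3$ satisfies the hypothesis of Criterion 1.1 and is not minimal sufficient.*

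Carry out Peano's serpentine construction with a $3\times5$ array in place of the usual $3\times3$ array. It gives a continuous curve $\gamma=(\gamma_1,\gamma_2):[0,1]\to[0,1]^2$ from $(0,0)$ to $(1,1)$. For each $n$, the curve maps the $15^n$ intervals $[j15^{-n},(j+1)15^{-n}]$ onto the $15^n$ different closed grid rectangles of width $3^{-n}$ and height $5^{-n}$. By Riemann sums, it carries the uniform law on each such interval to the uniform law on the corresponding rectangle.

Let $S:\mathbb R\to[0,1]^2$ be the continuous function of period $2$ with
$$S(x)=(\gamma_1(x),\gamma_2(x)),\qquad S(-x)=(\gamma_2(x),\gamma_1(x))\qquad(0\le x\le1).$$
Put $\varepsilon(x)=\operatorname{sgn}\sin(\pi x)$ and $\kappa(v)=(v_1^2-v_2^2)/(v_1^2+v_2^2)$. For $\theta\in\Theta=(0,1)^2$, define
$$a_\theta(x)=\begin{cases}\kappa(S(x)-\theta),&S(x)\ne\theta,\\ \varepsilon(x),&S(x)=\theta,\end{cases}\qquad f_\theta=c_\theta\,(2+a_\theta)\,\varphi,$$
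where $\varphi$ is the standard normal density and $c_\theta$ is a normalizing constant.

*Lebesgue points.* It suffices to treat $a_\theta$, which is continuous wherever $S(x)\ne\theta$. Suppose that $S(x)=\theta$. Then $x$ is not an integer. Assume first that $0<x<1$.

For large $n$, the interval $J_n=[x-15^{-n},x+15^{-n}]$ is covered by an interval of the $n$th subdivision containing $x$ and its two neighbours. For $y$ in these three intervals, $v=S(y)-\theta$ satisfies $|v_2|\le2\cdot5^{-n}$. In each of them, the proportion of points with $|v_1|\le4^{-n}$ is at most $2(3/4)^n$. At all the other points,
$$0\le1-a_\theta(y)=\frac{2v_2^2}{v_1^2+v_2^2}\le8\,(16/25)^n.$$
Since $a_\theta(x)=1$, the average of $|a_\theta-a_\theta(x)|$ over $J_n$ tends to zero. Consecutive radii have ratio $15$, so $x$ is a Lebesgue point. For $-1<x<0$, the coordinates exchange roles and the same argument gives the value $-1$. Periodicity covers the remaining cases.

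*Likelihood classes.* Define $T(x)=\big(S(x),\,\varepsilon(x)\mathbf 1_\Theta(S(x))\big)$. If $T(x)=T(y)$, then $a_\theta(x)=a_\theta(y)$ for all $\theta$, and the likelihoods are proportional.

Conversely, proportionality gives $2+a_\theta(y)=c\,(2+a_\theta(x))$ for all $\theta$. At each sample point, the supremum of $2+a_\theta$ over $\theta$ is $3$, so $c=1$. Now $S(x)$ is the only point of $[0,1]^2$ at which $\theta\mapsto a_\theta(x)$ has no limit. Hence $S(x)=S(y)$. If this point lies in $\Theta$, evaluation there gives $\varepsilon(x)=\varepsilon(y)$. Thus $T(x)=T(y)$.

*Non-minimality.* Each set $\{S=\theta\}$ is Lebesgue null, so $S$ is sufficient by the factorization theorem. Suppose that $T=\psi(S)$ almost everywhere, with $\psi$ measurable. Considering $x\in(0,1)$ shows that the last coordinate of $\psi$ equals $1$ almost everywhere on the square. Considering $x\in(-1,0)$ shows that it equals $-1$ almost everywhere, a contradiction. ∎

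Differentiation is only one way to select a version. Call a rule *measurable* if $(P,x)\mapsto f_P(x)$ is universally measurable on $\mathcal P\times\mathcal X$. This includes the rules obtained as pointwise limits of averages over balls, of histograms or of Gaussian smoothings, with the value $0$ where no finite limit exists.

We shall use the following identification twice. If $\mu$ is not concentrated on a countable set, it dominates an atomless probability measure. All standard Borel spaces with atomless probability measures are isomorphic (Kechris, 1995, Theorem 17.41). Given any such space $(\Omega,\lambda)$, we may therefore assume that
$$\mathcal X=\Omega\quad\text{and}\quad\lambda\ll\mu.\tag{1}$$

**Counterexample 2.2.** *Suppose that $\mu$ is not concentrated on a countable set. For every measurable rule, there is a model with a two-to-one sufficient statistic whose likelihood statistic is injective outside a null set of the model and is not minimal sufficient.*

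The model will be chosen at random. Let $G_n$ be a set with $2^{n+1}$ elements, and let $m$ be the product of the uniform laws on $G=\prod_{n\in\mathbb N}G_n$. Use (1) with $\Omega=\{0,1\}\times G$ and with $\lambda$ the product of a fair coin and $m$.

For $z,w\in G$, put $\chi_z(w)=(-1)^{\#\{n:\,w_n=z_n\}}$. Here and below, $(-1)^\infty$ means $0$. The exponent is finite for $m$-almost every $w$, and $\int\chi_z\,dm=0$ because $|G_0|=2$.

Consider two partitions of $\mathbb N$ into blocks,
$$\Pi_0=\{\{0,1\},\{2,3\},\ldots\},\qquad\Pi_1=\{\{0\},\{1,2\},\{3,4\},\ldots\}.$$
For a block $b$, write $G_b=\prod_{n\in b}G_n$. Let $D_b(z)$ be the set of elements of $G_b$ that agree with $z_b$ in exactly one coordinate. Its size does not depend on $z$, and $\sum_b|D_b(z)|/|G_b|<\infty$. Moreover, $z_b\in D_b(z)$ exactly when $b=\{0\}$.

Choose $z$ with law $m$ and, independently, independent uniform permutations $\pi_b$ of the sets $G_b$, $b\in\Pi_0\cup\Pi_1$. Let $\pi^i:G\to G$ act by $\pi_b$ on each block $b\in\Pi_i$. Set
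$$S_\pi(i,w)=(\pi^i)^{-1}w,\qquad x_i=(i,\pi^iz),\qquad K_b=\pi_b(D_b(z)).$$
The fibre of $S_\pi$ over $z$ is $\{x_0,x_1\}$. With $K=(K_b)_b$, define
$$k_K(i,w)=1+\tfrac12(-1)^{\#\{b\in\Pi_i:\,w_b\in K_b\}}.$$
Counting agreements block by block gives $k_K=1+\frac12\chi_z\circ S_\pi$ $\lambda$-a.e. Thus $P_K=k_K\lambda$ is a probability measure. It is determined by $K$ alone. The summability above makes $K\mapsto P_K$ continuous from the product topology to total variation.

Given $z$ and $K$, the elements $\pi_b(z_b)$ are independent. They are uniform on $G_b\setminus K_b$ for $b\ne\{0\}$, and on $K_b$ for $b=\{0\}$. Hence, given $K$, the law of $x_i$ is $\lambda$ conditioned on a set of positive measure. On that set, $k_K$ equals $3/2$ if $i=0$ and $1/2$ if $i=1$. In particular, the law of $(K,x_i)$ is absolutely continuous with respect to $\operatorname{law}(K)\otimes\lambda$.

The set
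$$\{(K,x):f_\lambda(x)>0,\ f_{P_K}(x)=k_K(x)f_\lambda(x)\}$$
is universally measurable, and its section at each $K$ has full $\lambda$-measure. By Fubini's theorem, almost surely
$$\frac{f_{P_K}(x_0)}{f_\lambda(x_0)}=\frac32,\qquad\frac{f_{P_K}(x_1)}{f_\lambda(x_1)}=\frac12.\tag{2}$$
Fix $\pi$ such that (2) holds for $m$-almost every $z$.

Let $\mathcal M$ consist of all probability measures $(g\circ S_\pi)\lambda$ with $g:G\to[1/2,3/2]$ measurable. Then $S_\pi$ is sufficient. The model contains $\lambda$ and every $P_K$ arising from this $\pi$. By (2), $L_{\mathcal M}$ separates the two points of almost every fibre of $S_\pi$.

The model also contains the countably many measures given by $g=1+\frac12(\mathbf 1_C-m(C))$, where $C$ is a cylinder set. Outside one $\lambda$-null set, their likelihood ratios against $\lambda$ separate different fibres. Thus $L_{\mathcal M}$ is injective outside a $\lambda$-null set.

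Finally, exchanging the two points of each fibre preserves $\lambda$, so every set of full measure contains a whole fibre. Therefore $L_{\mathcal M}$ is not almost everywhere a function of $S_\pi$. ∎

The last argument applied Fubini's theorem to the rule itself. It leaves open whether an arbitrary rule can be universal.

## 3 Universal Version Rules

We first describe what validity means for a single model. Cavalcante and Patriota trace the error in the textbook proof of Criterion 1.1 to treating an almost everywhere factorization as a pointwise one. Condition (b) below is the form of that step which is both necessary and sufficient.

**Proposition 3.1.** *For a model $\mathcal M$ with chosen densities $f_P$, the following are equivalent.*

*(a) The likelihood statistic is minimal sufficient.*

*(b) For every sufficient statistic $S$, there are non-negative measurable functions $h$ and $g_P$, and a single $\mathcal M$-null set $N$, such that $f_P(x)=g_P(S(x))h(x)$ for all $P\in\mathcal M$ and $x\notin N$.*

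*(c) There are a countable submodel $\mathcal M_0$ and an $\mathcal M$-null set $N$ such that $\sim_{\mathcal M_0}$ and $\sim_{\mathcal M}$ agree on $\mathcal X\setminus N$.*

*Under these conditions, Criterion 1.1 is correct for every statistic with values in a separable measurable space.*

The next theorem arranges these conditions for all models at once.

**Theorem 3.1.** *Assume CH. Then a universal version rule exists. Given a separable metric topology with Borel $\sigma$-algebra $\Sigma$, the rule can be chosen so that $f_P$ is continuous whenever $P$ has a continuous density.*

Some set-theoretic hypothesis is unavoidable. The obstruction already appears among the submodels of the following model.

**Example 3.1.** Let $U_0,U_1,\ldots$ be disjoint sets of vertices with $|U_n|=8^n$. We observe a graph whose edges join consecutive layers, that is, a point of
$$\Omega=\prod_{n\in\mathbb N}\{0,1\}^{U_n\times U_{n+1}}.$$
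Under the atomless measure $\lambda$, the edges are independent, and each edge between $U_n$ and $U_{n+1}$ is present with probability $p_n=2^{-n-1}$.

The parameter is a path $u=(u_n)\in\prod_nU_n$. Put
$$\chi_u(\omega)=(-1)^{\sum_n\omega(u_n,u_{n+1})},\qquad P_u=\big(1+\tfrac12\chi_u\big)\lambda.$$
The sum is almost surely finite. Its first term is a fair bit independent of the others, so $P_u$ is a probability measure. Define
$$\mathcal M^*=\{\lambda\}\cup\Big\{P_u:u\in\prod_nU_n\Big\}.$$
If $u$ and $u'$ agree up to index $n$, then $\lambda(\chi_u\ne\chi_{u'})\le2\sum_{j\ge n}p_j$. Hence $\mathcal M^*$ is compact in total variation. Each likelihood ratio in this model lies in $[1/3,3]$ almost surely. By (1), we may regard $\mathcal M^*$ as a subset of $\mathcal P$ whenever $\mu$ is not concentrated on a countable set.

**Theorem 3.2.** *Suppose that densities for the members of $\mathcal M^*$ can be chosen so that the likelihood statistic of every submodel is minimal sufficient. Then there is a set $A\subseteq[0,1]^2$ all of whose vertical sections have Lebesgue measure $0$ and all of whose horizontal sections have Lebesgue measure $1$.*

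No measurability in the parameter is assumed here. Sierpiński (1920) constructed such a set $A$ from CH. Friedman (1980) proved that its non-existence is consistent with ZFC; see also Freiling (1986). We use the standard sufficient condition $\operatorname{non}(\mathcal N)<\operatorname{cov}(\mathcal N)$ for non-existence, recalled in Appendix A.

**Corollary 3.1.** *If $\mu$ is concentrated on a countable set, every version rule is universal. Otherwise, a universal rule exists under CH, and none exists if $\operatorname{non}(\mathcal N)<\operatorname{cov}(\mathcal N)$. In particular, if ZFC is consistent, each of the following statements is independent of ZFC.*

1. *Lebesgue measure on $\mathbb R^d$ has a universal version rule, for any fixed $d\ge1$.*
2. *The model $\mathcal M^*$ has densities for which the likelihood statistic of every submodel is minimal sufficient.*

We do not determine the weakest set-theoretic hypothesis that yields a universal rule.

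## 4 Proofs

We begin with the known results that will be needed. Let $(P_n)_{n\in\mathbb N}$ be a dense sequence in a model $\mathcal M$, and put
$$Q=\sum_n2^{-n-1}P_n,\qquad\bar f=\sum_n2^{-n-1}f_{P_n},\qquad B=\{0<\bar f<\infty\}.$$
The $Q$-null sets are exactly the $\mathcal M$-null sets, and $Q(B)=1$. Define $R:\mathcal X\to\mathbb R^{\mathbb N}$ by $R=(f_{P_n}/\bar f)_n$ on $B$ and $R=0$ elsewhere. Then $x\sim_{\{P_n\}}y$ implies $R(x)=R(y)$, and the converse holds for $x,y\in B$.

**Proposition 4.1.**

*(i) The statistic $R$ is minimal sufficient for $\mathcal M$, and every statistic $T$ with $\sigma(R)\subseteq\sigma(T)$ is sufficient.*

*(ii) If a statistic $T$ has a separable codomain and $T(x)=T(y)$ always implies $R(x)=R(y)$, then $\sigma(R)\subseteq\sigma(T)$.*

*(iii) If $Y\in\Sigma$ and $Q(Y)=1$, there is a measurable $\xi:\mathbb R^{\mathbb N}\to Y$ with $R\circ\xi\circ R=R$ $Q$-a.e.*

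*Proof.* For (i), see Bahadur (1954, Section 6) and Cavalcante and Patriota (2026, Propositions 4.6 and 4.7). Part (ii) is Blackwell's theorem, in the form of their Proposition 4.8. For (iii), the Jankov–von Neumann theorem gives a universally measurable right inverse of $R|_Y$ on the analytic set $R(Y)$ (Kechris, 1995, Theorems 18.1 and 21.10). This inverse agrees with a Borel map almost everywhere for the law of $R$ under $Q$. ∎

*Proof of Proposition 3.1.* Each of (a) and (b) implies that, for every sufficient $S$, there is an $\mathcal M$-null set $N$ such that
$$x,y\notin N,\quad S(x)=S(y)\quad\Longrightarrow\quad x\sim_{\mathcal M}y.\tag{3}$$
Indeed, under (a) there is a map $\psi$ such that, for each $n$, we have $L_{\mathcal M}=\psi(S)$ outside a $P_n$-null set. Take the intersection of these sets. Under (b), add the $\mathcal M$-null set $\{h=0\}$ to $N$. Applying (3) to $S=R$ gives (c).

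Now assume (c). We may enlarge $\mathcal M_0$ to a dense sequence $(P_n)$, and $N$ to contain $\mathcal X\setminus B$. Take $\xi$ from Proposition 4.1(iii) with $Y=\mathcal X\setminus N$. If $S$ is sufficient, then $R=\psi(S)$ $Q$-a.e. for some measurable $\psi$. With $\tau=\xi\circ\psi$, we obtain
$$x\sim_{\mathcal M}\tau(S(x))\quad\text{outside one $Q$-null set}.\tag{4}$$
This gives (b), with $g_P=(f_P/\bar f)\circ\tau$, and with $h=\bar f$ on $B$ and $h=0$ elsewhere.

Let $T$ be either $L_{\mathcal M}$ or a statistic with a separable codomain and the same level sets. Then $\sigma(R)\subseteq\sigma(T)$. In the first case this follows from the definition of the quotient $\sigma$-algebra, and in the second from Proposition 4.1(ii). So $T$ is sufficient. By (4), $T=(T\circ\tau)(S)$ almost everywhere. This proves (a) and the final assertion. ∎

For Theorem 3.1, we record proportionality requirements as subsets of $\mathcal W=\mathcal X\times\mathcal X\times(0,\infty)$. For a function $k:\mathcal X\to[0,\infty)$, let
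$$W(k)=\{(x,y,c)\in\mathcal W:k(y)=c\,k(x)\}.$$
Say that $k$ *obeys* $V\subseteq\mathcal W$ if $V\subseteq W(k)$. Let $\mathcal C(V)$ be the set of $P\in\mathcal P$ that have some density obeying $V$. For $N\subseteq\mathcal X$, let $V\ominus N$ consist of the triples $(x,y,c)\in V$ with $x,y\notin N$. If $k$ obeys $V$ and $k'=k$ outside $N$, then $k'$ obeys $V\ominus N$.

Part (iii) of the next lemma is the key point. Two requirements can be made compatible by deleting one null set, which does not depend on $P$, and the first requirement is left intact. The limit operation in the proof is the one used in Sato's condition, as formulated in Method 3.2 of Cavalcante and Patriota.

**Lemma 4.1.**

*(i) Each set $\mathcal C(V)$ is closed in $\mathcal P$.*

*(ii) If $V_0\subseteq V_1\subseteq\cdots$, then $\mathcal C(\bigcup_nV_n)=\bigcap_n\mathcal C(V_n)$.*

*(iii) For any $V,V'\subseteq\mathcal W$, there is a $\mu$-null set $N$ such that*
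$$\mathcal C(V)\cap\mathcal C(V')\subseteq\mathcal C\big(V\cup(V'\ominus N)\big).$$

*Proof.* For densities $k_n$, let $\operatorname{Lim}k_n$ be the measurable function equal to $\lim k_n$ where a finite limit exists, and to $0$ elsewhere. Suppose that $k_n(y)=c\,k_n(x)$ for all large $n$, where $0<c<\infty$. Then a finite limit exists at both points or at neither. In either case, $(x,y,c)\in W(\operatorname{Lim}k_n)$.

(i) Suppose that $P_n\to P$ and that $P_n$ has a density $k_n$ obeying $V$. Along a subsequence, $k_n$ converges $\mu$-a.e. to a density of $P$. The function $\operatorname{Lim}k_n$, taken along that subsequence, is a density of $P$ obeying $V$.

(ii) If $k_n$ is a density of $P$ obeying $V_n$ for each $n$, then $\operatorname{Lim}k_n$ is a density of $P$ obeying $\bigcup_nV_n$. The other inclusion is immediate.

(iii) Take a countable dense subset of $\mathcal C(V)\cap\mathcal C(V')$. For each of its members, choose a density $k$ obeying $V$ and a density $k'$ obeying $V'$. Let $N$ be the union of the countably many null sets $\{k\ne k'\}$. Every chosen $k$ obeys $V\cup(V'\ominus N)$, and (i) finishes the proof. ∎

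The recursion of length $\omega_1$ below is in the tradition of the choice of representatives by von Neumann and Stone (1935).

*Proof of Theorem 3.1.* The separable metric space $\mathcal P$ has at most continuum many points and closed sets. By CH, there are an injection $r:\mathcal P\to\omega_1$ and a list $(\mathcal F_\alpha)_{\alpha<\omega_1}$ of its non-empty closed sets.

Choose a countable set $D_\alpha$ of densities whose laws form a dense subset of $\mathcal F_\alpha$, and put $W_\alpha=\bigcap_{k\in D_\alpha}W(k)$. By Lemma 4.1(i), $\mathcal F_\alpha\subseteq\mathcal C(W_\alpha)$.

We recursively define $\mu$-null sets $N_\alpha$ and requirements $V_\alpha=W_\alpha\ominus N_\alpha$. For each finite $F\subseteq\alpha$, including the empty set, apply Lemma 4.1(iii) to $V=\bigcup_{\beta\in F}V_\beta$ and $V'=W_\alpha$. Let $N_\alpha$ be the union of the countably many resulting null sets.

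Induction on $|F|$, removing the largest element of $F$, gives
$$\bigcap_{\beta\in F}\mathcal F_\beta\subseteq\mathcal C\Big(\bigcup_{\beta\in F}V_\beta\Big)\tag{5}$$
for every finite $F\subseteq\omega_1$. By Lemma 4.1(ii), (5) also holds for countable $F$.

We can now define the rule. Fix a topology as in the statement. If $P$ has a continuous density, let $f_P$ be one. Otherwise, use (5) to choose $f_P$ so that
$$f_P\text{ obeys }V_\beta\quad\text{whenever }\beta<r(P)\text{ and }P\in\mathcal F_\beta.\tag{6}$$

Let $\mathcal M$ be a model, and choose $\beta$ such that $\mathcal F_\beta$ is its closure. Let $\mathcal M_c$ be the set of $P\in\mathcal M$ with $f_P$ continuous. For these $P$, the sets $W(f_P)$ are closed in the second-countable space $\mathcal W$. By Lindelöf's theorem, their intersection equals the intersection of countably many of them.

Choose a countable dense set $\mathcal M_0\subseteq\mathcal M$ that contains these countably many members of $\mathcal M_c$ and all $P\in\mathcal M$ with $r(P)\le\beta$. Put $V=\bigcap_{P\in\mathcal M_0}W(f_P)$.

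By Lemma 4.1(i), $\mathcal F_\beta\subseteq\mathcal C(V)$. So each $k\in D_\beta$ agrees almost everywhere with a function obeying $V$. Since $D_\beta$ is countable, there is a $\mu$-null set $N\supseteq N_\beta$ such that all its members obey $V\ominus N$. Consequently,
$$V\ominus N\subseteq W_\beta\ominus N\subseteq V_\beta.$$

It follows that $f_P$ obeys $V\ominus N$ for every $P\in\mathcal M$. If $P\in\mathcal M_c$ or $r(P)\le\beta$, this holds by the choice of $\mathcal M_0$. In all other cases it follows from (6). Thus $x\sim_{\mathcal M_0}y$ implies $x\sim_{\mathcal M}y$ for $x,y\notin N$. By Proposition 3.1, the rule is valid for $\mathcal M$. ∎

We turn to Example 3.1. Split a path as $u=(s,t)$, where $s=(u_0,u_2,\ldots)$ and $t=(u_1,u_3,\ldots)$. Write $ds$ and $dt$ for the corresponding products of uniform laws. Let $\nu_u=\nu_{s,t}$ be the law of the graph obtained by sampling from $\lambda$ and then inserting every edge of the path $u$. For Borel $E$, the map $u\mapsto\nu_u(E)$ is Borel, because it is continuous when $E$ is a cylinder.

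Each $\nu_u$ is singular with respect to $\lambda$. The next lemma shows that the singularity disappears when only every second vertex is known. Its proof is the standard second-moment argument for a planted structure; compare Arias-Castro et al. (2008).

**Lemma 4.2.** *For every $s$, we have $\int\nu_{s,t}\,dt\ll\lambda$. For every $t$, we have $\int\nu_{s,t}\,ds\ll\lambda$.*

*Proof.* Fix $s$. Partition the possible edges into blocks indexed by odd $n$, where block $n$ consists of the edges meeting $U_n$. The blocks are independent under both $\lambda$ and $\int\nu_{s,t}\,dt$. On block $n$, the second measure has density
$$\ell_n(\omega)=8^{-n}\sum_{v\in U_n}\frac{\omega(u_{n-1},v)\,\omega(v,u_{n+1})}{p_{n-1}p_n}$$
with respect to the first.

Under $\lambda$, the summands are independent, with mean $1$ and second moment $2^{2n+1}$. Hence $\int\ell_n^2\,d\lambda\le1+2^{1-n}$. The partial products of the $\ell_n$ therefore form a martingale bounded in $L^2(\lambda)$. Its limit is a density of $\int\nu_{s,t}\,dt$ with respect to $\lambda$, as one checks on cylinder sets.

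For fixed $t$, use the blocks of edges meeting $U_n$ for even $n\ge2$, with the same estimate. The one remaining block is $U_0\times U_1$. Since $U_0$ is a singleton, it contributes the bounded factor $2\omega(u_0,u_1)$. ∎

The proof of Theorem 3.2 computes the parity $\chi_u$ by pairing consecutive edges in two different ways. The two computations agree almost surely. On a graph containing the whole path they disagree, as in Grandi's series and the Eilenberg swindle:
$$(1\oplus1)\oplus(1\oplus1)\oplus\cdots=0,\qquad1\oplus(1\oplus1)\oplus(1\oplus1)\oplus\cdots=1.$$
Here $\oplus$ is addition modulo $2$.

*Proof of Theorem 3.2.* Consider the submodels
$$\mathcal M_s=\{\lambda\}\cup\{P_{s,t}:t\text{ arbitrary}\},\qquad\mathcal M^t=\{\lambda\}\cup\{P_{s,t}:s\text{ arbitrary}\}.$$
For $n\ge1$ and $v\in U_n$, put $b_{n,v}(\omega)=\omega(u_{n-1},v)\oplus\omega(v,u_{n+1})$. This function depends on $u$ only through $s$ when $n$ is odd, and only through $t$ when $n$ is even. Since $u_0$ is fixed, we can define
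$$S_s=(b_{n,v})_{n\text{ odd},\ v\in U_n},\qquad S^t=\Big(\omega(u_0,u_1),\ (b_{n,v})_{n\ge2\text{ even},\ v\in U_n}\Big).$$

Whenever only finitely many edges of $u=(s,t)$ are present,
$$\chi_u=(-1)^{\sum_{n\text{ odd}}b_{n,u_n}}=(-1)^{\omega(u_0,u_1)+\sum_{n\ge2\text{ even}}b_{n,u_n}}.$$
By the factorization theorem, $S_s$ is sufficient for $\mathcal M_s$, and $S^t$ is sufficient for $\mathcal M^t$. The hypothesis and (3) provide $\lambda$-null Borel sets $N_s$ and $N^t$ such that
$$\begin{aligned}x,y\notin N_s,\quad S_s(x)=S_s(y)&\quad\Longrightarrow\quad x\sim_{\mathcal M_s}y,\\x,y\notin N^t,\quad S^t(x)=S^t(y)&\quad\Longrightarrow\quad x\sim_{\mathcal M^t}y.\end{aligned}\tag{7}$$
We claim that
$$\nu_{s,t}(N_s\cup N^t)=1\quad\text{for all }s,t.\tag{8}$$

Fix $u=(s,t)$. Let $Z$ be a $\lambda$-null set outside which $f_\lambda>0$ and $f_{P_u}=(1+\frac12\chi_u)f_\lambda$. Sample $\omega$ from $\nu_u$. Obtain $\omega'$ from $\omega$ by deleting all edges of $u$, and obtain $\omega''$ by deleting all edges of $u$ except the first.

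For every $n\ge1$, deleting both path edges at $u_n$ leaves all the $b_{n,v}$, $v\in U_n$, unchanged. Therefore
$$S_s(\omega')=S_s(\omega),\qquad S^t(\omega'')=S^t(\omega),\qquad\chi_u(\omega')=1,\qquad\chi_u(\omega'')=-1.$$
The law of $\omega'$ is $\lambda$ conditioned on the absence of all edges of $u$. The law of $\omega''$ is $\lambda$ conditioned on the first edge of $u$ being present and its other edges being absent. Both events have probability $\prod_n(1-p_n)>0$. Thus, almost surely, $\omega'\notin N_s\cup Z$ and $\omega''\notin N^t\cup Z$.

If (8) failed, some such $\omega$ would also lie outside $N_s\cup N^t$. Both submodels contain $\lambda$ and $P_u$. The first line of (7), applied to $\omega$ and $\omega'$, would give
$$f_\lambda(\omega)>0,\qquad f_{P_u}(\omega)=\tfrac32f_\lambda(\omega).$$
The second line, applied to $\omega$ and $\omega''$, would give $f_{P_u}(\omega)=\frac12f_\lambda(\omega)$. This contradiction proves (8).

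Now let
$$A=\{(s,t):\nu_{s,t}(N_s)>0\}.$$
For every $s$, Lemma 4.2 gives $\int\nu_{s,t}(N_s)\,dt=0$. Hence $(s,t)\notin A$ for almost every $t$. For every $t$, the same lemma gives $\nu_{s,t}(N^t)=0$ for almost every $s$. By (8), $(s,t)\in A$ for all these $s$.

The spaces of $s$ and of $t$ are standard Borel spaces with atomless probability measures. Identifying each with the unit interval under Lebesgue measure completes the proof. ∎

The proof also applies to i.i.d. samples of any fixed size $q$ from $\mathcal M^*$, with arbitrary versions of the joint densities. Apply $S_s$, $S^t$ and the deletions to the first observation, retain the other observations, and replace $\nu_u$ by $\nu_u\otimes\lambda^{\otimes(q-1)}$. The conflicting ratios $3/2$ and $1/2$ are then multiplied by the same positive factor.

*Proof of Corollary 3.1.* Suppose that $\mu$ is concentrated on a countable set. At each point $x$ of positive mass, $f_P(x)=P(\{x\})/\mu(\{x\})$ is continuous in $P$. So Proposition 3.1(c) holds with any countable dense submodel, taking $N$ to be the set of points of mass zero.

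Suppose now that $\mu$ is not concentrated on a countable set. Existence under CH is Theorem 3.1. A universal rule restricts to densities on $\mathcal M^*$ that are valid for all submodels, and any such densities give a set $A$ as in Theorem 3.2.

Assume that $\operatorname{non}(\mathcal N)<\operatorname{cov}(\mathcal N)$, and take a non-null set $Y\subseteq[0,1]$ of cardinality $\operatorname{non}(\mathcal N)$. The vertical sections of $A$ at the points of $Y$ are null and too few to cover $[0,1]$. Choose $t$ outside all of them. The horizontal section of $A$ at $t$ has full measure and is disjoint from $Y$, a contradiction.

Both CH and this inequality are consistent with ZFC if ZFC is consistent, which gives the two independence statements. ∎

## Appendix A. Statistical and Set-Theoretic Background

The first two definitions agree with those of Cavalcante and Patriota (2026, Appendix A).

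**Definition A.1.** A *statistic* is a measurable map from $\mathcal X$ to any measurable space. It is *sufficient* for $\mathcal M$ if the conditional probability of each event, given the statistic, has a version common to all $P\in\mathcal M$. A sufficient statistic $T$ is *minimal sufficient* if, for each sufficient $S$, some measurable $\psi$ satisfies $T=\psi(S)$ outside a $P$-null set for every $P\in\mathcal M$.

The factorization theorem says that $S$ is sufficient exactly when there are non-negative measurable functions $h$ and $g_P$ such that $g_P(S)h$ is a density of $P$ for each $P\in\mathcal M$. A set in $\Sigma$ is *$\mathcal M$-null* if it is null for every $P\in\mathcal M$.

**Definition A.2.** A measurable space is *standard Borel* if its $\sigma$-algebra is the Borel $\sigma$-algebra of a complete separable metric. It is *separable* if its $\sigma$-algebra is countably generated and contains all singletons.

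The space $\mathcal P$ is complete and separable, since it can be identified with a closed subset of the separable space $L^1(\mu)$. A map on a standard Borel space is *universally measurable* if it is measurable for the completion of every Borel probability measure.

**Definition A.3.** CH is the statement $2^{\aleph_0}=\aleph_1$. The cardinal $\operatorname{non}(\mathcal N)$ is the least size of a subset of $[0,1]$ that is not Lebesgue null. The cardinal $\operatorname{cov}(\mathcal N)$ is the least number of Lebesgue null sets that cover $[0,1]$.

CH holds in Gödel's constructible universe. Adding $\aleph_2$ random reals to a model of CH gives $\operatorname{non}(\mathcal N)=\aleph_1<\aleph_2=\operatorname{cov}(\mathcal N)$; see Bartoszyński and Judah (1995).
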